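# Short Proofs for Domain-Agnostic Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of domain-agnostic contrastive learning (DACL) by Verma, Luong, Kawaguchi, Pham and Le rests on an exact identity between the expected contrastive loss and a classification loss. The published proof goes through five lemmas. We prove the identity at full strength in a few lines, by observing that the two losses agree on every sample. We also prove their generalization bound for Mixup-noise at full strength and from first principles. A single induction replaces McDiarmid's inequality, symmetrization and contraction. Their remaining theorem, a second-order expansion of the loss, is false as printed. We give counterexamples and a short proof of a corrected version.

## 1 Introduction

Contrastive learning trains an encoder to tell two views of one sample from a view of another. Verma et al. (2021) create these views with Mixup-noise, which moves a sample a short way toward a second, randomly chosen sample and requires no knowledge of the domain.

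They support the method with three theorems, which we number in order of appearance. Theorem 1 expresses the contrastive loss exactly as a classification loss plus an error term. Theorem 2 expands a classification loss in the noise level and finds a regularizer that depends on the data. Theorem 3 bounds the generalization error under that regularizer. We regard Theorem 1 as the main theorem, since it is the one about the contrastive loss. The claimed advantage of Mixup-noise also relies on the other two, so we treat all three.

This note makes three contributions:

- We derive Theorem 1 from one pointwise identity. The proof uses no lemma and no change of variables, and it allows the noise in the three views to have any joint distribution.
- We prove Theorem 3 with one induction and no ghost sample, citing no result from learning theory.
- We show that Theorem 2 needs a corrected coefficient and further hypotheses, and we prove the corrected statement with an explicit remainder.

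## 2 Contrastive Learning: Problem Definition

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\{0,1\}$ under which both labels have positive probability. Write $\mathcal D_x$ for the law of $x$ and $\mathcal D_y$ for its law given the label $y$. Let $\bar\rho(y)$ be the probability of the label $1-y$. All functions are assumed measurable.

From two samples $x,\bar x$ and a function $\delta$, form the views
$$
x^+=x+\alpha\,\delta(x,\tilde x),\qquad
x^{++}=x+\alpha'\delta(x,\tilde x'),\qquad
x^-=\bar x+\alpha''\delta(\bar x,\tilde x'').
$$
Mixup-noise has $\delta(x,\tilde x)=\tilde x-x$. Gaussian-noise has $\delta(x,\tilde x)=\tilde x\sim\mathcal N(0,\sigma^2I)$. The noise $\xi=(\alpha,\alpha',\alpha'',\tilde x,\tilde x',\tilde x'')$ is independent of the samples and their labels. Verma et al. draw its entries independently, the first three from one distribution and the last three from another. We allow $\xi$ to have any law.

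For an encoder $h$, put $u(x)=h(x)/\|h(x)\|$. As the cosine similarity requires, $h$ is nonzero on the views. The contrastive loss and the *margin* are
$$
\ell_{\rm ctr}=-\log\frac{e^{u(x^+)^\top u(x^{++})}}{e^{u(x^+)^\top u(x^{++})}+e^{u(x^+)^\top u(x^-)}},
\qquad
m=u(x^+)^\top\big(u(x^{++})-u(x^-)\big).
$$
With $\psi(q)=1/(1+e^{-q})$, the binary cross-entropy loss is
$$
\ell_{\rm cf}(q,y)=-y\log\psi(q)-(1-y)\log(1-\psi(q))=\log\big(1+e^{-(2y-1)q}\big).\tag{1}
$$
We write $\|v\|_M^2=v^\top Mv$. The cosine $\cos(a,b)$ of two vectors is taken to be $0$ if either vector vanishes.

## 3 Proof Method

**Comparing losses before averaging.** The weight vector in Theorem 1 changes sign with the label, and so does the exponent in (1). The two signs cancel on every sample. What remains is the law of total probability.

**Copying the maximizer.** The usual proof of a generalization bound introduces an independent copy of the sample and later removes the loss function by contraction. We instead take an independent copy of the maximizing weight vector. The population and empirical losses are then evaluated at the same data point, where the Lipschitz condition compares them directly. This comparison fits inside the induction that proves concentration.

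## 4 Theoretical Analysis

The proofs are in Appendix B. We begin with the exact relationship between the two losses. Let $\mathbb E_{y,y'}$ denote expectation over independent $x\sim\mathcal D_y$, $\bar x\sim\mathcal D_{y'}$ and $\xi$, with the labels $y,y'$ fixed. Let $\mathbb E_y$ denote the average over the label.

**Theorem 1** (Verma et al., 2021). *Let $\pi_{y,y'}$ equal $x^{++}$ if $y=y'$ and $x^-$ otherwise. Set*
$$
\tilde w=\frac{u(\pi_{y,1})-u(\pi_{y,0})}{\|h(x^+)\|},\qquad
f(x^+)=h(x^+)^\top\tilde w,\qquad
\mathcal E_y=\mathbb E_{y,y}\log(1+e^{-m}).
$$
*Then, for every function $\delta$ and every law of $\xi$,*
$$
\mathbb E_{x,\bar x\sim\mathcal D_x,\;\xi}[\ell_{\rm ctr}]
=\mathbb E_y\Big[\bar\rho(y)\,\mathbb E_{y,1-y}\,\ell_{\rm cf}(f(x^+),y)\Big]
+\mathbb E_y\big[(1-\bar\rho(y))\,\mathcal E_y\big].\tag{2}
$$

The original statement prints the first weight as $\rho(y)$, a symbol it does not define. The last display of the original proof has $\bar\rho(y)$, as above.

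The next theorem describes the effect of the noise on a fixed classifier $f$. It is a corrected form of the original Theorem 2.

**Theorem 2.** *Let $f:\mathbb R^d\to\mathbb R$ be twice differentiable at $x$, and put $q=f(x)$ and $g=\nabla f(x)$. Assume that $q=g^\top x$, $\nabla^2f(x)=0$ and $(2y-1)q\ge0$. Assume also that $\mathbb E\tilde x=0$ and that $M=\mathbb E[\tilde x\tilde x^\top]$ is finite. For $\alpha>0$, set*
$$
c_1=\alpha\,|\cos(g,x)|\,|y-\psi(q)|\,\|x\|,\qquad
c_2=c_3\cos^2(g,x)\,\|x\|^2,\qquad
c_3=\tfrac{\alpha^2}{2}\psi'(q).
$$
*Define the remainder $r_\alpha$ by*

**(i)** *(Mixup)* $\quad\mathbb E_{\tilde x}\,\ell_{\rm cf}(f(x^+),y)=\ell_{\rm cf}(q,y)+c_1\|g\|+c_2\|g\|^2+c_3\|g\|_M^2+r_\alpha$,

**(ii)** *(Gaussian-noise)* $\quad\mathbb E_{\tilde x}\,\ell_{\rm cf}(f(x^+),y)=\ell_{\rm cf}(q,y)+\sigma^2c_3\|g\|^2+r_\alpha$.

*In both cases the following hold.*

*(a) If $|f(v)|\le C(1+\|v\|^2)$ for all $v$, then $r_\alpha=o(\alpha^2)$ as $\alpha\to0$.*

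*(b) If $|f(x+v)-q-g^\top v|\le K\|v\|^3$ for all $v$, and $\mathbb E\|\tilde x\|^3<\infty$, then*
$$
|r_\alpha|\le\alpha^3\,(K+\|g\|^3)\,\mathbb E\|\delta(x,\tilde x)\|^3 .
$$

The original has $\|x\|$ in place of $\|x\|^2$ in $c_2$, and it asserts $r_\alpha=O(\alpha^3)$ without the conditions in (b). Appendix A shows that the coefficient must be changed and that neither condition can simply be dropped. It also shows that (b) covers the intended applications: linear models and ReLU networks, with Gaussian-noise or with Mixup-noise from a finite dataset.

Finally, controlling the term $\|g\|_M^2$ for a linear model gives a bound that depends on the rank of the data instead of the dimension. Let $\Sigma_X=\mathbb E[xx^\top]$ be finite. Let $\phi:\mathbb R\to[0,1]$ be $L_\phi$-Lipschitz, with $\phi(t)\ge\mathbb 1_{[t\le0]}$.

**Theorem 3.** *Let $b\ge0$ and $0<\eta<1$. With probability at least $1-\eta$ over $n$ independent samples $(x_i,y_i)$, every $w$ with $\|w\|_{\Sigma_X}^2\le b$ satisfies*
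$$
\Pr_{(x,y)}\big[2y-1\ne\operatorname{sgn}(w^\top x)\big]-\frac1n\sum_{i=1}^n\phi\big((2y_i-1)w^\top x_i\big)
\le 2L_\phi\sqrt{\frac{b\operatorname{rank}(\Sigma_X)}{n}}+\sqrt{\frac{\ln(1/\eta)}{2n}}.\tag{3}
$$

Verma et al. state this with $4L_\phi$ and $\ln(2/\eta)$, so (3) implies their theorem. The smaller constants also follow from the standard tools (Mohri et al., 2018). Our contribution is the proof.

## 5 Comparison with Existing Proofs

For Theorem 1, the only earlier proof we know is the original one. For Theorem 3, the original proof cites a margin bound of Bartlett and Mendelson (2002). We compare with the simplest complete route we know, which obtains that bound using the contraction argument of Meir and Zhang (2003).

| Result | Earlier proof | Present proof |
|---|---|---|
| Theorem 1 | Five lemmas, including a computation under the expectation for each label, an exchange of noise variables, and a split by label | One pointwise identity and a split by label |
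| Theorem 3 | McDiarmid's inequality (one induction), symmetrization with a ghost sample, contraction (a second induction), and Cauchy–Schwarz | One induction and Cauchy–Schwarz |

The exchange in the earlier proof of Theorem 1 swaps $(\alpha',\tilde x')$ with $(\alpha'',\tilde x'')$, and it needs the swap to preserve the law of $\xi$. Our proof has no such step. It therefore also applies when positive and negative views use different noise laws, or when the two positive views share randomness.

## 6 Related Work

**Contrastive learning:** Splitting the loss according to whether the negative shares the anchor's class is due to Arora et al. (2019, Section 4.2). They also view the sampled embeddings as a random classifier, and they use Jensen's inequality to pass to the mean classifier. The logistic form of $\ell_{\rm ctr}$ and the sign symmetry in (1) are standard, and appear as Lemmas 1–3 of Verma et al. (2021). We add the observation that the equality of expectations in their Lemma 4 holds pointwise. Luthra et al. (2025) compare self-supervised and supervised contrastive losses for many classes.

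**Noise as a regularizer:** Second-order expansions in the noise were used by Bishop (1995), and for Mixup by Zhang et al. (2021) and Carratino et al. (2020). Our proof of Theorem 2 is the same calculation, done in one variable and with the remainder controlled. The Cauchy–Schwarz estimate that produces $\operatorname{rank}(\Sigma_X)$ is the one used by Zhang et al. and Verma et al.

**Generalization bounds:** Our proof of Theorem 3 combines known ideas. An independent copy of a learner's output is used to express the expected generalization gap by, for example, Xu and Raginsky (2017). The removal of the absolute value in our Lemma 1 comes from Meir and Zhang (2003); see also Maurer (2016). Potentials that keep past losses and put random signs on future terms appear in online learning (Rakhlin et al., 2012). The exponential moment step is that of Hoeffding (1963) and McDiarmid (1989). We have not seen these ideas merged into one induction for this bound.

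## 7 Discussion and Future Work

The short proof makes the scope of Theorem 1 clear. The vector $\tilde w$ depends on the views and on the label, and the pointwise identity holds however the labels are assigned. Theorems 2 and 3 concern classifiers whose weights do not vary with the views. We prove the three statements separately and do not claim that they compose into a guarantee for the classifier trained after DACL. Such a guarantee would need an additional argument.

# Appendix

## A Additional Discussion on Theoretical Analysis

**On the printed form of Theorem 2.** The following examples have $d=1$ and $y=1$, and satisfy all the original hypotheses.

1. *The coefficient.* Take $f(t)=t$, $x=2$ and Mixup-noise with $\tilde x=0$. The loss is $\ell_{\rm cf}(2-2\alpha,1)$, whose $\alpha^2$ coefficient is $2\psi'(2)$. The printed formula gives $\psi'(2)$.

2. *The condition on $f$.* Take $f(t)=t+|t-1|^{5/2}$ and $x=1$, with Gaussian-noise or with Mixup-noise and $\tilde x=0$. Then $f(x^+)=1+\alpha\delta+|\alpha\delta|^{5/2}$. Expanding the loss at $1$ gives
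$$
r_\alpha=(\psi(1)-1)\,\alpha^{5/2}\,\mathbb E|\delta|^{5/2}+O(\alpha^3),
$$
which is not $O(\alpha^3)$.

3. *The moment condition.* Take $f(t)=t$, $x=0$ and Mixup-noise with $\tilde x$ symmetric and $\Pr[|\tilde x|\ge t]=t^{-5/2}$ for $t\ge1$. Then $r_\alpha=\mathbb E R(\alpha\tilde x)$, where $R(t)=\log\cosh(t/2)-t^2/8$. The function $R$ is even, vanishes at $0$, and strictly decreases on $[0,\infty)$. Hence $r_\alpha\le-|R(1)|\,\alpha^{5/2}$ for $\alpha\le1$, and again $r_\alpha$ is not $O(\alpha^3)$.

**On Theorem 2 for neural networks.** A network built from affine maps, ReLU and max pooling is $\Lambda$-Lipschitz for some $\Lambda$, and is affine on each of finitely many polyhedra. Suppose it is differentiable at $x$, and put $e(v)=f(x+v)-q-g^\top v$. Near $0$, the function $e$ is positively homogeneous of degree one and is $o(\|v\|)$. It therefore vanishes on a ball of some radius $a>0$. Everywhere, $|e(v)|\le2\Lambda\|v\|$. So the condition on $f$ in (b) holds with $K=2\Lambda/a^2$. Gaussian and finitely supported noise both have third moments.

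## B Proof

### B.1 Proof of Theorem 1

The pair $(\pi_{y,1},\pi_{y,0})$ is $(x^{++},x^-)$ when $y=1$ and is reversed when $y=0$. Hence $f(x^+)=(2y-1)m$. Since $(2y-1)^2=1$, equation (1) gives, for every outcome,
$$
\ell_{\rm cf}(f(x^+),y)=\log(1+e^{-m})=\ell_{\rm ctr}.\tag{4}
$$
Given the label $y$ of $x$, the independent sample $\bar x$ has law $\mathcal D_x=\bar\rho(y)\mathcal D_{1-y}+(1-\bar\rho(y))\mathcal D_y$. By (4), the conditional mean of $\ell_{\rm ctr}$ is therefore
$$
\bar\rho(y)\,\mathbb E_{y,1-y}\,\ell_{\rm cf}(f(x^+),y)+(1-\bar\rho(y))\,\mathcal E_y .
$$
These expectations are finite because $|m|\le2$. Averaging over $y$ gives (2). ∎

### B.2 Proof of Theorem 2

Write $\ell=\ell_{\rm cf}(\cdot,y)$, $\delta=\delta(x,\tilde x)$, $Z=g^\top\delta$ and $e(v)=f(x+v)-q-g^\top v$. Then $f(x^+)=q+\alpha Z+e(\alpha\delta)$.

The derivatives $\ell'=\psi-y$, $\ell''=\psi'$ and $\ell'''=\psi'(1-2\psi)$ are at most $1$ in absolute value. Dropping $e(\alpha\delta)$ thus changes the loss by at most $|e(\alpha\delta)|$, and Taylor's theorem for $\ell$ gives
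$$
\Big|\mathbb E\,\ell(f(x^+))-\ell(q)-\alpha(\psi(q)-y)\,\mathbb EZ-c_3\,\mathbb EZ^2\Big|
\le\mathbb E\Big[|e(\alpha\delta)|+\min\big(\alpha^2Z^2,\alpha^3|Z|^3\big)\Big].\tag{5}
$$

For Gaussian-noise, $\mathbb EZ=0$ and $\mathbb EZ^2=\sigma^2\|g\|^2$.

For Mixup-noise, $Z=g^\top\tilde x-q$, so $\mathbb EZ=-q$ and $\mathbb EZ^2=q^2+\|g\|_M^2$. Since $y-\psi(q)$ has the sign of $2y-1$, we have $(y-\psi(q))q\ge0$. Together with $|q|=|\cos(g,x)|\,\|g\|\,\|x\|$, this gives $\alpha(y-\psi(q))q=c_1\|g\|$ and $c_3q^2=c_2\|g\|^2$.

In both cases the left side of (5) is $|r_\alpha|$, and (b) follows.

For (a), $\nabla^2f(x)=0$ gives $e(v)=o(\|v\|^2)$ as $v\to0$. With the growth condition, this yields $|e(v)|\le C'\|v\|^2$ for all $v$. The integrand on the right of (5), divided by $\alpha^2$, then tends to $0$ and is at most $(C'+\|g\|^2)\|\delta\|^2$. Dominated convergence proves (a). ∎

### B.3 Proof of Theorem 3

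Write $L=L_\phi$, $r=\operatorname{rank}(\Sigma_X)$, $z=(2y-1)x$, $z_i=(2y_i-1)x_i$ and $\mu(w)=\mathbb E\,\phi(w^\top z)$. Then $\mathbb E[zz^\top]=\Sigma_X$. A misclassification forces $w^\top z\le0$, so the error probability of $w$ is at most $\mu(w)$. Let $\epsilon,\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of the data.

**Lemma 1.** *For every finite nonempty set $\mathcal W\subset\mathbb R^d$ and every $A:\mathcal W\to\mathbb R$,*
$$
\mathbb E\max_{w\in\mathcal W}\big[A(w)+\mu(w)-\phi(w^\top z)\big]
\le\mathbb E\max_{w\in\mathcal W}\big[A(w)+2L\epsilon\,w^\top z\big].
$$

*Proof.* Let $W=W(z)$ attain the maximum on the left, with ties broken in a fixed order. Let $W'$ have the law of $W$ and be independent of $z$. Then $\mathbb EA(W)=\mathbb EA(W')$ and $\mathbb E\mu(W)=\mathbb E\phi(W'^\top z)$. So the left side equals
$$
\mathbb E\Big[\tfrac{A(W)+A(W')}2+\phi(W'^\top z)-\phi(W^\top z)\Big]
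\le\tfrac12\,\mathbb E\Big[A(W)+A(W')+2L\,\big|W'^\top z-W^\top z\big|\Big].
$$
Whichever of $W^\top z$ and $W'^\top z$ is larger, the last bracket is at most
$$
\max_w\big[A(w)+2Lw^\top z\big]+\max_w\big[A(w)-2Lw^\top z\big].
$$
Half the expectation of this sum is the right side of the lemma. ∎

We also use Hoeffding's lemma: if $X$ lies in an interval of length $1$, then $\mathbb Ee^{tX}\le e^{t\,\mathbb EX+t^2/8}$. Indeed, $\log\mathbb Ee^{tX}$ has value $0$ and slope $\mathbb EX$ at $t=0$. Its second derivative is the variance of $X$ under a reweighted law, and so is at most $1/4$.

*Proof of Theorem 3.* Fix a finite nonempty subset $\mathcal W$ of $\{w:\|w\|_{\Sigma_X}^2\le b\}$. For $0\le k\le n$, define a function of $z_1,\dots,z_k$ by
$$
V_k=\mathbb E_{(z_i,\epsilon_i)_{i>k}}\;\max_{w\in\mathcal W}\Big[\sum_{i\le k}\big(\mu(w)-\phi(w^\top z_i)\big)+2L\sum_{i>k}\epsilon_i\,w^\top z_i\Big].
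$$
Apply Lemma 1 with $A$ equal to the sum of the terms with $i\ne k$, and average over $(z_i,\epsilon_i)_{i>k}$. This gives $\mathbb E_{z_k}V_k\le V_{k-1}$. Changing $z_k$ changes $V_k$ by at most $1$, because $\phi$ takes values in $[0,1]$. Hence, for $t>0$,
$$
\mathbb E_{z_k}e^{tV_k}\le e^{tV_{k-1}+t^2/8},
\qquad\text{and by induction}\qquad
\mathbb Ee^{tV_n}\le e^{tV_0+nt^2/8}.
$$
Put $s=\sqrt{n\ln(1/\eta)/2}$. Markov's inequality with $t=4s/n$ gives $\Pr[V_n>V_0+s]\le e^{-2s^2/n}=\eta$.

To bound $V_0$, let $S=\sum_i\epsilon_iz_i$, so that $\mathbb E[SS^\top]=n\Sigma_X$. Use coordinates in an orthonormal eigenbasis of $\Sigma_X$, with eigenvalues $\lambda_j$. Then $\mathbb ES_j^2=n\lambda_j$, and in particular $S_j=0$ almost surely when $\lambda_j=0$. By the Cauchy–Schwarz and Jensen inequalities,
$$
V_0=2L\,\mathbb E\max_{w\in\mathcal W}w^\top S
\le2L\sqrt b\;\mathbb E\Big(\sum_{j:\lambda_j>0}S_j^2/\lambda_j\Big)^{1/2}
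\le2L\sqrt{bnr}.
$$
We have shown that
$$
\Pr\Big[\max_{w\in\mathcal W}\sum_{i=1}^n\big(\mu(w)-\phi(w^\top z_i)\big)>2L\sqrt{bnr}+s\Big]\le\eta .
$$
Let $\mathcal W$ increase to a countable dense subset of $\{w:\|w\|_{\Sigma_X}^2\le b\}$. These events increase and the sum is continuous in $w$, so the same bound holds for the supremum over the whole set. Dividing by $n$, and bounding the error probability by $\mu(w)$, gives (3). ∎
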